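\documentclass{amsart}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mS}{\mathscr{S}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmd}{\lambda}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Finite Convergence for Moment and Tensor Recovery]
{A Short Proof of Finite Convergence for Moment and Tensor Recovery Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Huang, Nie and Wang showed that the Moment-SOS relaxations of the moment
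recovery problem are eventually exact, and that their minimizers have flat
truncations, under standard optimality conditions. We give a short proof of
this theorem. A completed square and a geometric series reduce it to one
application of Putinar's theorem on strictly positive polynomials.
Exactness and flat truncation are both read off from the resulting
certificate. The argument also covers tensor recovery.
\end{abstract}

\subjclass[2020]{Primary: 90C23; Secondary: 90C22, 15A69, 13J30.}
\keywords{moment, tensor, recovery, finite convergence, flat truncation}

\maketitle

\section{Introduction}

The moment recovery problem asks for a Borel measure with prescribed
integrals against given polynomials $a_1,\dots,a_m$. The measure must be
supported in a set
\begin{equation}\label{K}
K=\{x\in\re^n:\ c_i(x)=0\ (i\in\mE),\ \ c_j(x)\ge 0\ (j\in\mI)\},
\end{equation}
described by finitely many polynomials. To obtain a measure with few atoms,
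Huang, Nie and Wang \cite{HNW} choose a generic sum of squares $R$ and solve
\begin{equation}\label{P}
\left\{\begin{array}{cl}
\min & \int R\,d\mu\\
\st & \int a_i\,d\mu=b_i\ \ (i=1,\dots,m),\\
 & \mu\in\mathscr{B}(K),
\end{array}\right.
\end{equation}
where $\mathscr{B}(K)$ is the cone of finite Borel measures supported in $K$.
They apply the Moment-SOS hierarchy \cite{Las08} to \eqref{P}. When a
minimizer of a relaxation has a flat truncation, an atomic measure can be
extracted from it (see \cite{CF05,Nie13}). Symmetric tensors are recovered
in the same way, with one or two measures on the unit sphere.

\subsection*{Finite convergence}

Let $Q$ be the quadratic module of the constraints in \eqref{K}, and assume
that it is archimedean. A dual maximizer $\lmd^*$ of \eqref{P} gives a
polynomial $f=R-\sum_i\lmd_i^*a_i$ that is nonnegative on $K$. The main
theorem of \cite{HNW}, Theorem~3.2 there, assumes three classical optimality
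conditions at the minimizers of $f$. It concludes that all relaxations of
high order are exact and that their minimizers have flat truncations.
The difficulty is that $f$ has zeros in $K$, so Putinar's Positivstellensatz
\cite{Put93} does not apply to it.

The proof in \cite{HNW} rests on a chain of earlier results. Nie
\cite{Nie14} converts the optimality conditions into boundary Hessian
conditions in local coordinates. Marshall \cite{Mar06,Mar08} then represents
$f$ in completed local rings, and passes to a global representation by a
dimension argument and Scheiderer's local-global principle
\cite{Sch03,Sch05}. Finally, Huang, Nie and Yuan \cite{HNY} handle the
equality constraints by the Real Nullstellensatz and a limiting argument.
They obtain flat truncation from a further Nullstellensatz and a Gr\"obner
basis. For flat truncation in polynomial optimization, see also
\cite{BM,Nie13}.

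There are other routes to the representation of $f$. One uses pure states
on ideals, and hence the Krein--Milman theorem (see \cite{BSS,KS}).
A constructive one appears in the recent preprint \cite{Quant}, whose aim is
to bound the exact relaxation order. It corrects $f$ by polynomial
multipliers, and then damps the correction away from the minimizers to reach
a global quadratic growth bound.\footnote{Our description of \cite{Quant}
is based on an excerpt of that preprint.}

\subsection*{Contributions}

We prove the theorem of \cite{HNW} without any of these results on
polynomials with zeros. Let $Z$ be the zero set of $f$ in $K$, which turns
out to be finite, and let $q=\prod_{u\in Z}\|x-u\|^2$. The proof has three
parts.

\begin{enumerate}[label=(\roman*)]
\item Second order Taylor expansions and a completed square give a
polynomial $p$ such that $f-pq\in Q$ and $p>0$ on $Z$. Nothing is required
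of $p$ away from $Z$, so no growth estimate has to be prepared.

\item For large $N$, the bracket in the identity
\begin{equation}\label{key}
f=(1-q)^{2N}(f-pq)
 +q\Big[\,f\sum_{i=0}^{2N-1}(1-q)^i+(1-q)^{2N}p\,\Big]
\end{equation}
is strictly positive on $K$, once $q$ is scaled to be less than $1$ there.
Putinar's theorem applies to the bracket and gives $f-\eps q\in Q$ for some
$\eps>0$.

\item This membership makes the relaxations exact, and forces their
minimizers to annihilate $q$. Flat truncation follows from the product form
of $q$.
\end{enumerate}

Apart from one use of Putinar's theorem, the proof needs only Lagrange
multipliers, the Chinese remainder theorem and separation in $\re^m$.
It also shows that $\lmd^*$ itself solves the SOS relaxations of high order.
We do not bound that order.

Several ingredients are known. Part (i) starts from the augmented Lagrangian
\cite{Hes69}; the same correction, with squares as multipliers, is used in
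\cite{Quant}. The comparison of $f$ with a sum of squares vanishing on $Z$
underlies \cite{BSS,KS}. Part (ii) is an explicit form of the partition of
unity argument behind Scheiderer's principle, usually derived from the Basic
Lemma of \cite{KMS}. Multipliers of the form $(1-g)^{2N}$ occur in
Schweighofer's proof of Putinar's theorem \cite{Schw05}. The kernel argument
in part (iii) is standard (see \cite{Lau09}). Our contribution is the
reduction to a single scalar polynomial $p$, which lets \eqref{key} do all
of the global work.

Section~\ref{sec:pre} fixes notation and proves two elementary facts.
The certificate $f-\eps q\in Q$ is constructed in Section~\ref{sec:cert}.
It is applied to moment recovery in Section~\ref{sec:mrp} and to tensor
recovery in Section~\ref{sec:ten}.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

We write $\re[x]$ for the ring of real polynomials in $x=(x_1,\dots,x_n)$,
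and $\Sigma[x]$ for its cone of sums of squares (SOS). A subscript $d$
restricts either set to degrees at most $d$. The set $\N^n_d$ consists of
the exponents $\alpha$ with $|\alpha|=\alpha_1+\dots+\alpha_n\le d$. For a
vector $h$ of polynomials, $\|h\|^2=\sum_i h_i^2$. For $u\in\re^n$, let
$\mm_u$ be the ideal generated by the entries of $x-u$. Its power $\mm_u^t$
consists of the polynomials whose Taylor expansion at $u$ has no term of
degree below $t$.

\medskip

With $K$ as in \eqref{K}, put
\[
Q\coloneqq\sum_{i\in\mE}c_i\cdot\re[x]+\Sigma[x]
 +\sum_{j\in\mI}c_j\cdot\Sigma[x].
\]
This is the set $\mathrm{Ideal}[c_{eq}]+\mathrm{QM}[c_{in}]$ of \cite{HNW}.
It is closed under addition and under multiplication by SOS polynomials, and
its elements are nonnegative on $K$. Requiring each summand to have degree
at most $2k$ defines the subset $Q_{2k}$. The set $Q$ is \emph{archimedean}
if it contains $C-\|x\|^2$ for some $C>0$. In that case $K$ is compact.

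\begin{thm}[Putinar \cite{Put93}]\label{putinar}
If $Q$ is archimedean, then it contains every polynomial that is strictly
positive on $K$.
\end{thm}

Let $u$ minimize a polynomial $f$ on $K$, and let
$J=\{j\in\mE\cup\mI: c_j(u)=0\}$. The linear independence constraint
qualification condition (LICQC) says that the gradients $\nabla c_j(u)$,
$j\in J$, are linearly independent. It guarantees Lagrange multipliers
$\nu_j$ such that
\[
\mathcal{L}\coloneqq f-\sum_{j\in J}\nu_jc_j
\quad\text{satisfies}\quad \nabla\mathcal{L}(u)=0.
\]
The strict complementarity condition (SCC) says that $\nu_j>0$ for
$j\in J\cap\mI$. The second order sufficient condition (SOSC) says that
$v^T\nabla^2\mathcal{L}(u)v>0$ for every $v\ne0$ orthogonal to all
$\nabla c_j(u)$, $j\in J$.

The next fact is familiar from penalty methods. We use it three times.

\begin{prop}\label{penalty}
Let $f$ and $p$ be continuous functions on a compact space $X$. If $f\ge0$
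on $X$ and $p>0$ at the zeros of $f$, then $p+Nf>0$ on $X$ for all large $N$.
\end{prop}

\begin{proof}
The open sets $\{p+Nf>0\}$ increase with $N$ and cover $X$.
\end{proof}

A vector $w\in\re^{\N^n_{2k}}$ acts linearly on $\re[x]_{2k}$ by
$\langle x^\alpha,w\rangle=w_\alpha$. Its restriction to $\N^n_{2t}$ is
$w|_{2t}$. Its moment and localizing matrices are
\[
M_t[w]=(w_{\alpha+\beta})_{|\alpha|,|\beta|\le t},\qquad
L_c^{(k)}[w]=\big(\langle c\,x^{\alpha+\beta},w\rangle\big)
 _{|\alpha|,|\beta|\le k-\lceil\deg(c)/2\rceil}.
\]
Let $d_K$ be the largest of $1$ and the numbers $\lceil\deg(c_j)/2\rceil$,
$j\in\mE\cup\mI$. For $k\ge d_K$, let $\mS_k$ be the cone of all
$w\in\re^{\N^n_{2k}}$ with
\[
M_k[w]\succeq0,\qquad L_{c_i}^{(k)}[w]=0\ (i\in\mE),\qquad
L_{c_j}^{(k)}[w]\succeq0\ (j\in\mI).
\]
For compact $K$, it contains the moment vectors of all measures in
$\mathscr{B}(K)$. By the definitions, each fixed $s\in Q$ satisfies, for all
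large $k$,
\begin{equation}\label{pairing}
s\in Q_{2k}\qquad\text{and}\qquad
\langle s,w\rangle\ge0\quad\text{for all } w\in\mS_k.
\end{equation}
The vector $w$ has a \emph{flat truncation} if
$\rank M_{t-d_K}[w]=\rank M_t[w]$ for some integer $t$ with $d_K\le t\le k$.

For a set $Z=\{u_1,\dots,u_r\}$ of $r$ points in $\re^n$, let $h_Z$ be the
vector of the $n^r$ products
\[
(x-u_1)_{i_1}\cdots(x-u_r)_{i_r},\qquad 1\le i_1,\dots,i_r\le n.
\]
These products generate the ideal $\prod_{u\in Z}\mm_u$, and their top
degree parts run through all monomials of degree $r$. Define
\[
q_Z\coloneqq\|h_Z\|^2=\prod_{u\in Z}\|x-u\|^2.
\]
For $Z=\emptyset$, this means $h_Z=q_Z=1$.

\begin{prop}\label{flat}
Let $|Z|=r<k$. Suppose $M_k[w]\succeq0$ and $\langle q_Z,w\rangle=0$.
Then $\rank M_t[w]$ is constant for $r\le t\le k-1$, and it is zero if
$r=0$. In particular, if $k>r+d_K$, then $w$ has a flat truncation with
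$t=k-1$.
\end{prop}

\begin{proof}
Call $g\in\re[x]_k$ \emph{null} if $\langle g^2,w\rangle=0$. Since
$M_k[w]\succeq0$, this holds exactly when the coefficient vector of $g$ lies
in $\ker M_k[w]$. Every entry $h_j$ of $h_Z$ is null. If $g$ is null and
$\deg g\le k-2$, then
$\langle(x_ig)^2,w\rangle=\langle g\cdot x_i^2g,w\rangle=0$. Hence all
products $x^\beta h_j$ of degree at most $k-1$ are null.

Each monomial $x^\alpha$ with $r\le|\alpha|\le k-1$ is the top degree part
of such a product. So its column in $M_k[w]$ is a combination of columns of
lower degree, and by induction of columns of degree below $r$. The same
holds for rows. Thus, for $t\le k-1$, deleting from $M_t[w]$ all rows and
columns of degree at least $r$ does not change its rank.
\end{proof}

\section{Certificates for polynomials with zeros}\label{sec:cert}

Throughout this section, $Q$ is archimedean, $f$ is a polynomial that is
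nonnegative on $K$, and $Z=\{u\in K: f(u)=0\}$. We first show how to pass
from positivity on $Z$ to a certificate on all of $K$.

\begin{prop}\label{global}
Let $q\in\Sigma[x]$ and $p\in\re[x]$. If $f-pq\in Q$ and $p>0$ on $Z$, then
$f-\eps q\in Q$ for some $\eps>0$.
\end{prop}

\begin{proof}
Replacing $(q,p)$ by $(q/C,Cp)$ with $C$ large, we may assume that
$0\le q<1$ on $K$. By Proposition~\ref{penalty}, there is an integer $N\ge1$
with $p+2Nf>0$ on $K$. Put
\[
\sigma=(1-q)^{2N},\qquad \tau=\sum_{i=0}^{2N-1}(1-q)^i,
\qquad\text{so that}\quad \sigma+q\tau=1.
\]
On $K$ we have $\tau\ge2N\sigma>0$, and therefore
$\tau f+\sigma p\ge\sigma(2Nf+p)>0$. By Theorem~\ref{putinar},
$\tau f+\sigma p-\eps\in Q$ for small $\eps>0$. Since $\sigma$ and $q$ are
SOS,
\[
f-\eps q=\sigma\,(f-pq)+q\,(\tau f+\sigma p-\eps)\in Q. \qedhere
\]
\end{proof}

The optimality conditions supply the polynomial $p$.

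\begin{thm}\label{cert}
If LICQC, SCC and SOSC hold for $f$ at every point of $Z$, then $Z$ is
finite and $f-\eps q_Z\in Q$ for some $\eps>0$.
\end{thm}

\begin{proof}
If $Z=\emptyset$, apply Proposition~\ref{global} with $q=1$ and $p=f$.
Now let $Z\neq\emptyset$.

\smallskip\noindent
\emph{Step 1: one zero.} Fix $u\in Z$ and $g\in\mm_u^2$. We claim that
\begin{equation}\label{local}
f-\delta g\in Q+\mm_u^3\qquad\text{for all small }\delta>0.
\end{equation}
With $J$, $\nu_j$ and $\mathcal{L}$ as in Section~\ref{sec:pre}, let
\[
A=f-\sum_{j\in J}(\nu_jc_j-Nc_j^2).
\]
Then $A\in\mm_u^2$, and
\[
v^T\nabla^2A(u)v
=v^T\nabla^2\mathcal{L}(u)v+2N\sum_{j\in J}\big(\nabla c_j(u)^Tv\big)^2.
\]
By SOSC and Proposition~\ref{penalty} on the sphere $\|v\|=1$, we can fix
$N$ so that $\nabla^2A(u)\succ0$. For small $\delta$, the second order Taylor
polynomial of $A-\delta g$ at $u$ is then a positive definite quadratic form
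in $x-u$. Hence $A-\delta g\in\Sigma[x]+\mm_u^3$.

It remains to see that each $\nu_jc_j-Nc_j^2$ lies in $Q+\mm_u^3$. For
$j\in\mE$, every multiple of $c_j$ is in $Q$. For $j\in J\cap\mI$, SCC gives
$\nu_j>0$, and
\[
\nu_jc_j-Nc_j^2
=\nu_j\Big(1-\frac{Nc_j}{2\nu_j}\Big)^2c_j-\frac{N^2}{4\nu_j}c_j^3
\in Q+\mm_u^3.
\]
This proves \eqref{local}.

Taking $g=\|x-u\|^2$, we get $f\ge\delta\|x-u\|^2-O(\|x-u\|^3)$ on $K$ near
$u$. So every point of the compact set $Z$ is isolated, and $Z$ is finite.

\smallskip\noindent
\emph{Step 2: all zeros.} Write $h=h_Z$, $q=q_Z$ and
$I=\prod_{u\in Z}\mm_u$. By \eqref{local} with $g=2q$, there are $\delta>0$
and $s_u\in Q$ such that $f-2\delta q-s_u\in\mm_u^3$ for each $u\in Z$.
The ideals $\mm_u^3$ are pairwise comaximal. By the Chinese remainder
theorem, their intersection is $I^3$, and there are polynomials $e_u$
congruent to $1$ modulo $\mm_u^3$ and to $0$ modulo $\mm_{u'}^3$ for the
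other points $u'\in Z$. Then $s=\sum_ue_u^2s_u$ lies in $Q$, and
$f-2\delta q-s\in I^3$. The entries of $h$ generate $I$, so
\[
f=s+2\delta q+h^TBh
\]
for a square matrix $B$ with entries in $I$.

\smallskip\noindent
\emph{Step 3: completing the square.} Let $\rho=\sum_{i,j}B_{ij}^2$ and
$p=\delta-\rho/(4\delta)$. Since $q=\|h\|^2$,
\[
f-pq=s+\delta\,\Big\|h+\frac{Bh}{2\delta}\Big\|^2
 +\frac{\rho\|h\|^2-\|Bh\|^2}{4\delta}.
\]
By Lagrange's identity, the last numerator equals
$\sum_i\sum_{j<l}(B_{ij}h_l-B_{il}h_j)^2$. Thus $f-pq\in Q$. The matrix $B$
vanishes on $Z$, so $p=\delta>0$ there, and Proposition~\ref{global}
finishes the proof.
\end{proof}

\section{The Moment Recovery Problem}\label{sec:mrp}

Let $a=(a_1,\dots,a_m)$ have entries in $\re[x]_d$, let
$b=(b_1,\dots,b_m)$, and put $d_1=2\lceil d/2\rceil$. A generic
$R\in\Sigma[x]_{d_1}$ lies in the interior of that cone, so $R-\delta$ is
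SOS for some $\delta>0$. In this section we use only the consequence that
$R>0$ on $K$.

The dual of \eqref{P} is
\begin{equation}\label{D}
\left\{\begin{array}{cl}
\max & b^T\lmd\\
\st & R-a^T\lmd\ge0\ \text{ on } K.
\end{array}\right.
\end{equation}
For $k\ge\max\{d_1/2,d_K\}$, the moment relaxation of order $k$ is
\begin{equation}\label{Pk}
\left\{\begin{array}{cl}
\min & \langle R,w\rangle\\
\st & \langle a_i,w\rangle=b_i\ \ (i=1,\dots,m),\\
 & w\in\mS_k,
\end{array}\right.
\end{equation}
and the SOS relaxation of order $k$ is
\begin{equation}\label{Dk}
\left\{\begin{array}{cl}
\max & b^T\lmd\\
\st & R-a^T\lmd\in Q_{2k}.
\end{array}\right.
\end{equation}
We write $\phi^*$, $\phi_k$ and $\psi_k$ for the optimal values of
\eqref{P}, \eqref{Pk} and \eqref{Dk}. Strong duality between \eqref{P} and
\eqref{D} is standard. We include a proof to keep the argument
self-contained.

\begin{prop}\label{duality}
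Let $K$ be compact, let $R>0$ on $K$, and let $\lmd^*$ be a maximizer of
\eqref{D}. Then \eqref{P} has a minimizer, and $\phi^*=b^T\lmd^*$.
\end{prop}

\begin{proof}
Let $Z$ be the zero set of $f=R-a^T\lmd^*$ in $K$. Every feasible $\mu$
satisfies $\int R\,d\mu=b^T\lmd^*+\int f\,d\mu$. So it suffices to find a
feasible measure supported in $Z$. Such a measure exists if $b$ lies in the
convex cone $\Gamma$ generated by $a(Z)$, where $\Gamma=\{0\}$ if $Z$ is
empty.

On $Z$ we have $a^T\lmd^*=R>0$. Hence the compact convex hull of $a(Z)$
misses the origin, and $\Gamma$ is closed. If $b\notin\Gamma$, separation
gives $\eta\in\re^m$ with $b^T\eta>0$ and $a^T\eta\le0$ on $Z$. After
subtracting a small positive multiple of $\lmd^*$ from $\eta$, we have
$b^T\eta>0$ and $a^T\eta<0$ on $Z$. By Proposition~\ref{penalty},
$Nf-a^T\eta>0$ on $K$ for large $N$. Then $\lmd^*+\eta/N$ is feasible for
\eqref{D} and has a larger value than $\lmd^*$, a contradiction.
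\end{proof}

We can now prove \cite[Theorem~3.2]{HNW}.

\begin{thm}\label{main}
Let $Q$ be archimedean, and let $R\in\re[x]_{d_1}$ be positive on $K$, for
instance generic in $\Sigma[x]_{d_1}$. Let $\lmd^*$ be a maximizer of
\eqref{D}, and put $f=R-a^T\lmd^*$.
\begin{enumerate}[label=(\roman*)]
\item If a minimizer $w$ of \eqref{Pk} has $w_0=0$, then $w|_{2k-2}=0$.
In particular, $w$ has a flat truncation when $k>d_K$.

\item Suppose LICQC, SCC and SOSC hold at every minimizer of $f$ on $K$.
Then, for all large $k$, we have $\phi_k=\psi_k=\phi^*$, the point $\lmd^*$
is a maximizer of \eqref{Dk}, and every minimizer of \eqref{Pk} has a flat
truncation.
\end{enumerate}
\end{thm}

\begin{proof}
(i) This is Proposition~\ref{flat} for the empty set.

(ii) Let $Z$ be the zero set of $f$ in $K$. Since $f\ge0$ on $K$, the points
of $Z$ are minimizers. Theorem~\ref{cert} gives $f-\eps q_Z\in Q$, and hence
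$f\in Q$. Take $k>|Z|+d_K$ so large that \eqref{pairing} holds for both of
these polynomials.

Then $\lmd^*$ is feasible for \eqref{Dk}, whose feasible set is contained in
that of \eqref{D}. So $\psi_k=b^T\lmd^*=\phi^*$, by
Proposition~\ref{duality}. Next, every feasible point $w$ of \eqref{Pk}
satisfies
\begin{equation}\label{gap}
\langle R,w\rangle-\phi^*=\langle f,w\rangle
\ge\eps\langle q_Z,w\rangle\ge0.
\end{equation}
The moment vector of a minimizer of \eqref{P} is feasible and has value
$\phi^*$. Therefore $\phi_k=\phi^*$. By \eqref{gap}, every minimizer $w$ of
\eqref{Pk} has $\langle q_Z,w\rangle=0$, so it has a flat truncation by
Proposition~\ref{flat}.
\end{proof}

The statement in \cite{HNW} also assumes that \eqref{P} is feasible and, in
item (ii), that $w_0\ne0$. Neither assumption was needed. In item (i), the
condition $k>d_K$ is left implicit in \cite{HNW}, where the proof likewise
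shows that $w|_{2k-2}=0$. It cannot be dropped.

\begin{exm}
Let $n=1$ and describe $K=[0,1]$ by $x\ge0$ and $1-x\ge0$. Then $d_K=1$, and
$Q$ is archimedean because $1-x^2=(1+x^2)(1-x)+(1-x)^2x$. Take $m=1$,
$a_1=x^2$ and $b_1=1$. Let $R$ be any interior point of $\Sigma[x]_2$ with
positive coefficients; these form an open set. Then \eqref{D} has the
maximizer $\lmd^*=R(1)$. At the order $k=1$, the only minimizer of
\eqref{Pk} is $(w_0,w_1,w_2)=(0,0,1)$. It has $\rank M_0[w]=0$ and
$\rank M_1[w]=1$, so it has no flat truncation.
\end{exm}

\section{Tensor recovery}\label{sec:ten}

Suppose now that $\|x\|^2-1$ is one of the equality constraints of $K$, so
that $Q$ is archimedean. Given symmetric tensors $\mathcal{F}_i$ of order
$d$, let $a_i(x)=\langle\mathcal{F}_i,x^{\otimes d}\rangle$. The tensor
$\mathcal{A}=\int x^{\otimes d}d\mu$ satisfies
$\langle\mathcal{F}_i,\mathcal{A}\rangle=\int a_i\,d\mu$. Thus the recovery
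of positive $K$-decomposable tensors in \cite[Section~4]{HNW} is an instance
of \eqref{P}, and Theorem~\ref{main} applies to it.

For decompositions with weights of both signs, the problem is
\begin{equation}\label{T}
\left\{\begin{array}{cl}
\min & \int R_1\,d\mu_1+\int R_2\,d\mu_2\\
\st & \int a_i\,d\mu_1-\int a_i\,d\mu_2=b_i\ \ (i=1,\dots,m),\\
 & \mu_1,\mu_2\in\mathscr{B}(K),
\end{array}\right.
\end{equation}
with generic $R_1,R_2\in\Sigma[x]_{d_1}$. Its dual maximizes $b^T\lmd$
subject to the nonnegativity of $R_1-a^T\lmd$ and $R_2+a^T\lmd$ on $K$.
The SOS relaxation requires these two polynomials to lie in $Q_{2k}$. The
moment relaxation replaces $\mu_1,\mu_2$ by vectors $w^1,w^2\in\mS_k$.
We keep the symbols $\phi^*,\phi_k,\psi_k$ for the optimal values. The next
statement contains all four cases of \cite[Theorem~5.1]{HNW}.

\begin{thm}
Let $\lmd^*$ be a dual maximizer for \eqref{T}, and put
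$f_1=R_1-a^T\lmd^*$ and $f_2=R_2+a^T\lmd^*$. The following holds for all
large $k$. Let $(w^1,w^2)$ be a minimizer of the moment relaxation. Suppose
that, for each $l\in\{1,2\}$, either $w^l_0=0$, or LICQC, SCC and SOSC hold
at every minimizer of $f_l$ on $K$. Then $\phi_k=\psi_k=\phi^*$, and both
$w^1$ and $w^2$ have flat truncations with $t=k-1$.
\end{thm}

\begin{proof}
The proof of Proposition~\ref{duality} works for continuous functions on any
compact space. Apply it to two disjoint copies of $K$, carrying the data
$(R_1,a)$ and $(R_2,-a)$. This gives $\phi_k\le\phi^*=b^T\lmd^*$.

If the optimality conditions hold for $f_l$, let $q_l$ be the polynomial
$q_Z$ that Theorem~\ref{cert} provides for it. Otherwise let $q_l=1$; in
this case $w^l|_{2k-2}=0$ by Proposition~\ref{flat}. In both cases
\[
\langle f_l,w^l\rangle\ge\eps\langle q_l,w^l\rangle\ge0
\]
for some $\eps>0$, once $k$ exceeds a bound that is independent of the
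minimizer. The two left hand sides add up to $\phi_k-b^T\lmd^*\le0$. Hence
$\phi_k=\phi^*$ and $\langle q_l,w^l\rangle=0$, and
Proposition~\ref{flat} gives the flat truncations.

Since $\psi_k\le b^T\lmd^*=\phi_k$, it remains to show $\psi_k\ge\phi_k$.
A semidefinite program and its dual have equal values if one of them is
strictly feasible \cite[Theorem~3.1]{VB96}. Every $\lmd$ feasible for the
semidefinite dual of the moment relaxation is feasible for the SOS
relaxation, so it suffices to check that this dual is strictly feasible.
Take $\lmd=0$, and choose $\delta>0$ with $R_l-\delta\in\Sigma[x]_{d_1}$.
Modulo $(\|x\|^2-1)\,\re[x]_{2k-2}$,
\[
R_l\equiv(R_l-\delta)+\frac{\delta}{k+1}\sum_{i=0}^k\|x\|^{2i}.
\]
The right hand side has a positive definite Gram matrix in the monomials of
degree at most $k$. This persists after subtracting terms $c_j\sigma_j$,
$j\in\mI$, in which the Gram matrix of $\sigma_j$ is a small positive
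multiple of the identity. We obtain a strictly feasible point.
\end{proof}

\section{Conclusion}

Finite convergence and flat truncation for the recovery problems of
\cite{HNW} come from one membership, $f-\eps q_Z\in Q$. It follows from
Putinar's theorem by explicit identities, and the equality constraints need
no separate treatment. LICQC entered only through the existence of Lagrange
multipliers. The results therefore remain valid without it, provided that
SCC and SOSC hold for some choice of multipliers at each zero of $f$.

\end{document}
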